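# Regret Replaces Coverage in Distributionally Robust First-Price Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder in first-price auctions wants a distributionally robust policy, but holds only the transaction prices produced by a baseline that pursued expected profit. We show that a regret bound for this baseline can replace the usual coverage assumption. Auctions are i.i.d. with known values, and competing bids may depend arbitrarily on item features. We compete with a class of pseudo-dimension $d$ whose policies earn zero with probability at least $\kappa$.

If an adaptive baseline can be replayed and has average regret $\eta$ against all policies, its log yields a robust sub-optimality gap of $O((\eta+\sqrt{(d+1)/T})/\kappa)$, simultaneously for all law-invariant ambiguity sets. If it cannot be replayed, prices still suffice for Kullback–Leibler (KL) balls, provided the class contains a robust optimum. For small radius $\rho$, the regret term then becomes $\sqrt{\eta}\,\rho^{-1/4}$. For fixed $\kappa$, both regret terms have matching lower bounds.

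Finally, we construct a bidder with $O(\sqrt{(d+1)T}\log T)$ expected regret against the class whose log gives an expected robust gap of $O(\kappa^{-1}\sqrt{(d+1)/T}\log T)$. This combination is impossible if the exchange pools two losing prices over an interval of bids.

## 1 Introduction

Display advertising is now sold largely through first-price auctions, in which a bidder's profit depends on how well she anticipates her competitors. Traffic and competition change between training and deployment. She may therefore prefer a policy that performs well over a neighborhood of the historical distribution.

Zhang, Cheng, Feng and Zhou [1] posed this as an offline learning problem in which only transaction prices are recorded. They proved an $O(\sqrt{(d+1)/T})$ gap for KL balls under a zero-reward-mass condition and two further assumptions. Competing bids must be independent of the features, and the baseline must bid zero on a fixed fraction of auctions. They left feature-dependent competition open.

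We consider logs from a baseline that was built to make money. Such a baseline may be deterministic and may never bid zero. Without independence, its log does not identify the win probability of any lower bid, so most policies cannot be evaluated even with unlimited data.

Robust optimization is nevertheless possible. The transaction price determines the outcome of every bid *above* the logged one. A bid *below* it is a riskier bet, so it can help a robust bidder only to the extent that it would have helped the baseline. The baseline's regret therefore bounds the value of what its log conceals.

**Main Contributions.** We allow arbitrary dependence between features and competing bids, and assume no coverage.

In the *known-baseline case*, the learner can replay the baseline's bidding rules. Theorem 1 bounds the robust gap by the baseline's regret plus a sampling error of order $\sqrt{(d+1)/T}$, both divided by the zero-reward mass of the comparator. It holds for adaptive baselines and all law-invariant ambiguity sets at once. For fixed baselines, Theorem 2 compares the minimax gap with that of uncensored data. With no zero-reward condition, the comparison is tight within a factor of five for every such set.

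In the *unknown-baseline case*, the learner has only the log. For KL balls, positive zero-reward mass and a nearly well-specified class, Theorem 3 gives matching bounds on the cost of the baseline's regret. This cost decreases as the radius grows. At radius zero, consistent learning is impossible.

We then remove the regret assumption by designing the baseline. Theorem 4 attains low nominal regret and a small robust gap together, for any class of finite pseudo-dimension with uniformly positive zero-reward mass. Theorem 5 shows that the two goals conflict when losing prices are pooled.

**Related work.** *Robust and pessimistic policy learning.* The guarantees in [2, 3, 4] assume overlap. Pessimism weakens this to overlap with the optimal policy, both for the mean [5] and for Lipschitz risk functionals [6]. In our setting the optimal policy may have no overlap. For the censored newsvendor, [7] shows that vanishing minimax regret requires the historical order level to exceed the optimal one. Offline reserve pricing from censored bids is studied in [8].

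*Learning to bid.* Han et al. [9] use the observability of higher bids to obtain $\tilde O(\sqrt T)$ nominal regret under independence. Structured contextual competition is treated in [10, 11]. Theorem 1 converts regret bounds against all policies, such as that of [9], into robust guarantees without changing the algorithm. Trade-offs between regret and inference in bandits appear in [12].

*Risk and bid shading.* It is classical that risk aversion raises first-price bids [13]. Qu et al. [14] prove that the robust bid increases with the KL radius, for one auction with a known log-concave competing-bid CDF and win probability below one half. Our Lemma 1 is a distribution-free form of this effect for approximately optimal baselines.

*Techniques.* We use the quantile representation of [15], KL duality [16] as in [1], and the symmetrization of [17]. Section 5 combines the fixed-point method of [18] with implicit exploration [19] and the one-sided estimator of [20].

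## 2 Model and Floor Inequality

### 2.1 Model Setup

The pairs $(x_t,m_t)$, $t=1,\dots,T$ with $T\ge2$, are i.i.d. from an arbitrary law $J$ on $\mathcal X\times[0,1]$. Here $x_t$ is a feature and $m_t$ is the highest competing bid. The value function $v:\mathcal X\to[0,1]$ is known, and a bid $a\in[0,v(x)]$ earns
$$r(a):=(v(x)-a)\mathbf 1_{a\ge m}.$$
A *policy* is a measurable map $\pi$ with $0\le\pi\le v$, and $\kappa(\pi):=\mathbb P(r(\pi)=0)$ is its zero-reward mass. The class $\Pi$ has pseudo-dimension at most $d$, meaning that $\{(x,s)\mapsto\mathbf 1_{\pi(x)\ge s}\}$ has VC dimension at most $d$. We write $a\vee b=\max\{a,b\}$, use $C$ for universal constants, and assume that all suprema are measurable.

**Baseline and Log.** The baseline bids $b_t=\pi_t(x_t,\zeta_t)\in[0,v(x_t)]$. The seeds $\zeta_t$ are i.i.d. and independent of the auctions, and the rule $\pi_t$ may depend on all earlier rounds. The baseline is *fixed* if every $\pi_t$ equals one policy $\pi_0$. The log consists of the triples $(x_t,b_t,y_t)$, where $y_t=b_t\vee m_t$.

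To *replay* the baseline in a new auction, draw $I$ uniformly from $\{1,\dots,T\}$ and bid $B:=\pi_I(x,\zeta)$. We write $\bar{\mathbb E}$ for expectation over fresh $(x,m,\zeta,I)$, with $\pi_1,\dots,\pi_T$ held fixed. For a fixed baseline, $B=\pi_0(x)$.

**Regret.** The baseline's average nominal regret is
$$\eta^*:=\sup_{\text{all policies }\pi}\mathbb E\,r(\pi)-\bar{\mathbb E}\,r(B).$$
Our upper bounds need only the gain from *lowering* the bid to $\pi$ when the baseline's margin is small:
$$\eta(\pi):=\sup_{s\in[0,1]}\bar{\mathbb E}\big[(r(\pi)-r(B))\mathbf 1_{\pi<B,\ v-B<s}\big],\qquad \eta_\Pi:=\sup_{\pi\in\Pi}\eta(\pi).\tag{1}$$
For each value of $(I,\zeta)$, this modified rule is a policy. Hence $0\le\eta_\Pi\le\eta^*$.

**Robust Objective.** Let $q_X$ be the quantile function of a reward $X\in[0,1]$. A *law-invariant ambiguity set* is a nonempty set $\mathcal L$ of nonincreasing probability densities on $(0,1)$. It defines
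$$V(X):=\inf_{L\in\mathcal L}\int_0^1Lq_X,\qquad h(p):=\sup_{L\in\mathcal L}\int_0^{\min\{p,1\}}L.$$
Thus $h(p)$ is the worst-case probability of an event of nominal probability $p$.

This definition includes conditional value-at-risk. By rearrangement and Jensen's inequality, it also includes every $f$-divergence ball $\{J'\ll J:D_f(J'\|J)\le\rho\}$, with $\mathcal L=\{L:\int f(L)\le\rho\}$.

For a bidding rule $a$, write $V(a):=V(r(a))$ and
$$R_{\rm DRO}(a):=\sup_{\pi\in\Pi}V(\pi)-V(a).$$
The rule need not belong to $\Pi$. If it is randomized, this convention lets the adversary distort its randomization too.

### 2.2 The Floor Inequality

Let $\mathcal U$ be the set of concave, nondecreasing, 1-Lipschitz functions on $[0,1]$ that vanish at zero. For $u\in\mathcal U$, put $\chi(w):=u(w)/w$, extended continuously to zero. This function is nonincreasing and takes values in $[0,1]$.

**Lemma 1 (Floor Inequality).** *For every policy $\pi$ and every $u\in\mathcal U$,*
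$$\bar{\mathbb E}\,u(r(\pi\vee B))-\mathbb E\,u(r(\pi))\ \ge\ \bar{\mathbb E}\big[\big(\chi(v-(\pi\vee B))-\chi(v-\pi)\big)r(\pi)\big]-\eta(\pi).\tag{2}$$
*In particular, the left side is at least $-\eta(\pi)$.*

### 2.3 Generic Comparison Bound

Write $Z\succeq_eX$ if $\mathbb Eu(Z)\ge\mathbb Eu(X)-e$ for all $u\in\mathcal U$. Errors add when these relations are chained. Define
$$\Lambda_X(\beta):=\int_0^\beta q_X,\qquad \omega_\kappa(e):=\frac{e}{\kappa+e}\,h(\kappa+e),\qquad\omega_\kappa(0):=0.$$
The function $\omega_\kappa$ is nondecreasing, with $\omega_0=h$ and $\omega_\kappa(e)\le e/\kappa$.

Let $\operatorname{trim}_\varepsilon(X)$ have quantile function $q_X\mathbf 1_{\Lambda_X>\varepsilon}$. Trimming sets the smallest rewards to zero until the mean has fallen by $\varepsilon$ or has vanished.

**Lemma 2 (Comparison).** *Let $X,\hat X,Z$ take values in $[0,1]$, and let $e,\varepsilon\ge0$.*

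1. *The relation $Z\succeq_eX$ is equivalent to $\Lambda_Z\ge\Lambda_X-e$. It suffices to check it for $u=\min\{\cdot,s\}$, $s\in[0,1]$.*
2. *If $Z\succeq_eX$ and $\mathbb P(X=0)\ge\kappa$, then $V(Z)\ge V(X)-\omega_\kappa(e)$ for every $\mathcal L$.*
3. *If $\sup_s|\mathbb E\min\{\hat X,s\}-\mathbb E\min\{X,s\}|\le\varepsilon$, then $X\succeq_0\operatorname{trim}_\varepsilon(\hat X)\succeq_{2\varepsilon}X$.*

**Remark 1.** The floor inequality has an analogue in every finite-horizon stopping problem. Let $(X_k)$ be an adapted payoff in $[0,1]$, and let the stopping time $N_0$ be within $\eta$ of optimal in mean. For any stopping time $N$,
$$\min\{X_N,s\}-\min\{X_{N\wedge N_0},s\}\le(X_N-X_{N_0})\mathbf 1_{N>N_0,\ X_{N_0}<s}.$$
Continuing until $N$ on this event is a stopping rule, so the right side has mean at most $\eta$. Hence $V(X_{N\wedge N_0})\ge V(X_N)-h(\eta)$, and the left side depends only on the path up to $N_0$.

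## 3 The Known-Baseline Case

### 3.1 Estimating Floored Rewards

If $a\ge b_t$, then $a\ge m_t$ is equivalent to $a\ge y_t$. The log therefore reveals the exact reward of $\pi(x_t)\vee b_t$. Let $\hat X_\pi$ have the empirical distribution of
$$\big(v(x_t)-(\pi(x_t)\vee b_t)\big)\mathbf 1_{\pi(x_t)\vee b_t\ge y_t},\qquad t=1,\dots,T.\tag{3}$$
For a sufficiently large universal constant $C_0$, set
$$\varepsilon_T:=C_0\sqrt{\frac{d+1+\log(1/\delta)}T}.$$

**Lemma 3 (Uniform Convergence).** *For every baseline, with probability at least $1-\delta$,*
$$\sup_{\pi\in\Pi,\ s\in[0,1]}\big|\mathbb E\min\{\hat X_\pi,s\}-\bar{\mathbb E}\min\{r(\pi\vee B),s\}\big|\le\varepsilon_T.$$

### 3.2 Learning Rule

**Algorithm 1** Known-Baseline Robust Bidding

1. **Input:** the log, the baseline's rules, $\Pi$, $\mathcal L$ and $\delta$.
2. For each $\pi\in\Pi$, form $\hat X_\pi$ by (3) and set $\hat V_T(\pi):=V(\operatorname{trim}_{\varepsilon_T}\hat X_\pi)$.
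3. Choose $\hat\pi_T\in\Pi$ maximizing $\hat V_T$ to within $1/T$.
4. **Return** the rule $\hat\pi_T\vee B$.

For a fixed baseline, the output is the deterministic policy $\hat\pi_T\vee\pi_0$.

### 3.3 Sub-optimality Bound

**Theorem 1 (Known-Baseline Bound).** *For every $J$ and every baseline, with probability at least $1-\delta$, simultaneously for all $\mathcal L$ and all $\pi\in\Pi$,*
$$V(\pi)-V(\hat\pi_T\vee B)\le\omega_{\kappa(\pi)}\big(\eta(\pi)+2\varepsilon_T\big)+\frac1T.$$
*In particular, if $\inf_{\pi\in\Pi}\kappa(\pi)\ge\kappa>0$, then*
$$R_{\rm DRO}(\hat\pi_T\vee B)\le\frac{\eta_\Pi+2\varepsilon_T}{\kappa}+\frac1T.\tag{4}$$

*Proof Sketch.* Flooring a comparator costs at most $\eta(\pi)$ for every utility in $\mathcal U$. The floored reward is observable, and trimming gives a conservative estimate at a further cost of $2\varepsilon_T$. Lemma 2 transfers these comparisons to every ambiguity set. See Appendix B.2.

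**Remark 2.** The hypothesis of (4) is Assumption 2 of [1]. Low regret and the coverage assumption of [1] are incomparable. If a baseline does bid zero on an independently chosen subset of rounds, Theorem 1 applies to that subset with $\eta_\Pi=0$.

We next ask how much censoring costs an optimal learner. Fix $\mathcal L$, $T$, $d\ge1$ and $\kappa\in[0,1)$, and define
$$\mathcal R^{\rm log}(\eta):=\sup_{\mathcal X,v,\Pi,\pi_0}\ \inf_{\text{learners}}\ \sup_{J:\ \mathbb P(m\ge v(x))\ge\kappa,\ \eta_\Pi\le\eta}\mathbb E\,R_{\rm DRO}(\hat\pi).$$
The learner knows the fixed baseline $\pi_0$, may randomize, and outputs any policy $\hat\pi$. Let $\mathcal R^{\rm full}$ be the same quantity when the learner sees every $(x_t,m_t)$ and there is no regret constraint.

**Theorem 2 (Minimax Cost of Censoring).** *For every $\mathcal L$ and every $\eta\ge0$,*
$$\max\Big\{\mathcal R^{\rm full},\ \frac{h(\kappa+\eta)-h(\kappa)}4\Big\}\le\mathcal R^{\rm log}(\eta)\le\mathcal R^{\rm full}+\omega_\kappa(\eta).$$
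*For $\kappa=0$, the minimax gap is thus within a factor of five of $\mathcal R^{\rm full}+h(\eta)$. For $\kappa>0$, $h(\kappa)<1$ and $\eta\le1-\kappa$, it is of order $\mathcal R^{\rm full}+\eta$, with constants depending only on $\kappa$ and $h(\kappa)$.*

When $h(\kappa)=1$, every policy has robust value zero.

**Remark 3.** These guarantees do not extend to transport-based ambiguity. Suppose the adversary can raise $m$ by up to $w\in(0,1/2)$. Let $v=1$ and $\mathbb P(m=1)=1/2$. Place the remaining mass either entirely at $1/2$, or equally at $0$ and $1/2$. The bid $1/2$ is nominally optimal under both laws and generates the same log. Under the first law, bids below $1/2+w$ have robust gap $(1-2w)/4$. Under the second, all other bids have gap at least $w/4$.

## 4 The Unknown-Baseline Case

The learner now has no access to the baseline's rules, so she cannot deploy the floor. We specialize to the KL ball of radius $\rho>0$. By [16], as restated in [1, Lemma 1],
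$$V(X)=\sup_{\alpha>0}\Phi_\alpha\big(\mathbb Eu_\alpha(X)\big),\tag{5}$$
where
$$u_\alpha(w):=\alpha(1-e^{-w/\alpha}),\qquad\Phi_\alpha(U):=-\alpha\log(1-U/\alpha)-\alpha\rho.$$
Let $V^*$ be the supremum of $V$ over all policies, and put
$$\xi(\pi):=V^*-V(\pi),\qquad A:=1+\rho^{-1/2}.$$

### 4.1 Replacing the Floor by a Markup

Because $u_\alpha$ is strictly concave, the first term on the right of (2) rewards flooring. A nearly optimal policy has little left to gain, so the baseline can seldom exceed it by much.

**Lemma 4 (Overshoot).** *Suppose $\kappa(\pi)>0$ and $V(\pi)>0$. For $X=r(\pi)$, the supremum in (5) is attained at some $\alpha$, and*
$$\bar{\mathbb E}\big[u_\alpha(r(\pi))\,(B-\pi)_+\big]\le A\big(\eta(\pi)+\xi(\pi)\big).$$

A small markup can therefore stand in for the floor. Let $a_k(x):=kv(x)/T$ for $k=0,\dots,T$. Let $k_\pi(x)$ be the least $k$ with $a_k(x)\ge\pi(x)$, and write $\pi^+:=a_{k_\pi}$. Define
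$$\Pi^\uparrow:=\big\{\min\{v,\pi^++j/T\}:\pi\in\Pi,\ j=1,\dots,T\big\},\qquad \varepsilon_T':=C_0\sqrt{\frac{(d+1)\log T+\log(1/\delta)}T}.$$

### 4.2 Learning Rule

The learner treats each transaction price as if it were the competing bid.

**Algorithm 2** Unknown-Baseline Robust Bidding

1. **Input:** the pairs $(x_t,y_t)$, $\Pi$, $\rho$ and $\delta$.
2. For each $a\in\Pi^\uparrow$, let $\check X_a$ have the empirical distribution of $(v(x_t)-a(x_t))\mathbf 1_{a(x_t)\ge y_t}$.
3. **Return** $\check\pi_T\in\Pi^\uparrow$ maximizing $V(\operatorname{trim}_{\varepsilon'_T}\check X_a)$ to within $1/T$.

### 4.3 Sub-optimality Bound

**Theorem 3 (Unknown-Baseline Bounds).**

*(a) For every $J$ and every baseline, with probability at least $1-\delta$, for all $\rho>0$ and all $\pi\in\Pi$ with $\kappa(\pi)>0$,*
$$V(\pi)-V(\check\pi_T)\le\frac1{\kappa(\pi)}\Big[2\sqrt{A\big(\eta(\pi)+\xi(\pi)\big)}+2\varepsilon'_T+\frac3T\Big].$$

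*(b) Fix $\kappa\in(0,1)$ and $0<\bar\rho<\log(1/\kappa)$. There is $c=c(\kappa,\bar\rho)>0$ with the following property. For all $T$, all $\rho\in(0,\bar\rho]$ and all $\eta,\xi\ge0$ with $\eta+\xi>0$, there are $\mathcal X$, $v$ and a two-policy class $\Pi$ on which every learner that sees only the log has*
$$\mathbb E\,R_{\rm DRO}\ge c\min\big\{1,\sqrt{A(\eta+\xi)}\big\}$$
*for some $J$ and fixed baseline with $\mathbb P(m\ge v(x))\ge\kappa$, $\eta^*\le\eta$ and $\min_{\pi\in\Pi}\xi(\pi)\le\xi$. For $\rho=0$, a constant lower bound holds even with $\eta=\xi=0$.*

*Proof Sketch.* A markup $w$ costs $w$. By Lemma 4, it leaves at most $A(\eta+\xi)/w$ of utility hidden by censoring. Balancing the two gives (a). For (b), we hide an atom of the competing bid below unpredictable baseline bids, on items of value about $\sqrt{A(\eta+\xi)}$. See Appendix C.

## 5 Earning While Learning

So far the baseline was given. We now choose it, with no assumption that $\Pi$ contains a good policy.

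### 5.1 Logging Rule

The baseline bids on the grid $a_0,\dots,a_T$. A *deviation* maps a feature and a grid index to a new index. Let $\Psi$ consist of the following deviations, for $\pi\in\Pi$ and $s\in[0,1]$:
$$\psi_\pi(x,k):=k_\pi(x),\qquad\psi_{\pi,s}(x,k):=\begin{cases}k_\pi(x)&\text{if }k_\pi(x)<k\text{ and }v(x)-a_k(x)<s,\\k&\text{otherwise.}\end{cases}$$
Put $\gamma:=\sqrt{(d+1)/T}$ and $n_0:=\min\{T,\lceil\gamma T\rceil\}$. Let $\ell_t(k)$ be one minus the reward of $a_k(x_t)$ in round $t$.

**Algorithm 3** Logging Without a Coverage Requirement

1. Bid zero for $n_0$ rounds. Form $\Psi_0$ by keeping one deviation for each restriction of $\Psi$ to the observed features.
2. In round $t>n_0$, weight each $\psi\in\Psi_0$ by $w_t(\psi)\propto\exp\big(-\gamma\sum_{n_0<i<t}\hat\ell_i(\psi)\big)$.
3. Let $p_t$ be a stationary law of the chain $k\mapsto\psi(x_t,k)$ with $\psi\sim w_t$. Draw $k_t\sim p_t$ and bid $a_{k_t}(x_t)$.
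4. With $P_t(k):=\sum_{j\le k}p_t(j)$, use $y_t$ to compute
$$\hat\ell_t(k):=\frac{\ell_t(k)\mathbf 1_{k\ge k_t}}{P_t(k)+\gamma},\qquad\hat\ell_t(\psi):=\sum_kp_t(k)\,\hat\ell_t(\psi(x_t,k)).$$

**Theorem 4 (Simultaneous Guarantees).** *For every $J$, Algorithm 3 satisfies*
$$\mathbb E\max\Big\{\sup_{\pi\in\Pi}\mathbb E\,r(\pi)-\bar{\mathbb E}\,r(B),\ \eta_\Pi\Big\}\le C\sqrt{\frac{d+1}T}\log T.$$
*Its expected cumulative regret against $\Pi$ is therefore $O(\sqrt{(d+1)T}\log T)$. If $\inf_{\pi\in\Pi}\kappa(\pi)\ge\kappa>0$, then Algorithm 1, run on its log with $\delta=1/T$, satisfies*
$$\mathbb E\sup_{\mathcal L}R_{\rm DRO}(\hat\pi_T\vee B)\le\frac C\kappa\sqrt{\frac{d+1}T}\log T.$$

### 5.2 The Role of Price Disclosure

Suppose instead that a bidder who submits $a$ observes only a deterministic signal $\sigma(a,m)$. We say that $\sigma$ *pools losing prices* if there are $0\le b<b'\le m_1<m_2<1$ such that
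$$\sigma(a,m_1)=\sigma(a,m_2)\qquad\text{for all }a\in[b,b').$$
Examples are win/loss feedback, disclosure of the competing bid to the winner only, and prices reported in buckets.

**Theorem 5 (Trade-off Under Pooling).** *Let $\sigma$ pool losing prices, let $\kappa\in(0,1)$, and consider a KL ball with $0<\rho<\log(1/\kappa)$. Take one feature, $v=1$ and $\Pi=\{b,m_1\}$. Suppose a bidder has expected cumulative regret at most $R$ against $\Pi$ under every law with $\mathbb P(m=1)\ge\kappa$. Then, under one such law, any given learner using her observations has*
$$\mathbb E\,R_{\rm DRO}\ge\frac{c}{\sqrt{R+1}},$$
*where $c>0$ does not depend on $T$ or $R$. This also holds for learners that output randomized rules.*

Under pooling, a robust gap of order $T^{-1/2}$ thus requires linear regret.

## 6 Conclusion

With transaction-price feedback, a baseline's nominal regret controls what censoring can hide from any law-invariant robust objective. This yields robust learning under feature-dependent competition, from logs that need not cover the optimal policy. It also lets a bidder collect such logs at nearly square-root regret.

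Our results are statistical, and we make no claim of computational efficiency. They require known values and no budget constraint. Value uncertainty can push robust bids downward [14], into the censored region, and determining how much exploration is then needed remains open.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

For any bid $a$, the reward is $0$ or $v-a$, so $u(r(a))=\chi(v-a)r(a)$. Consequently,
$$u(r(\pi\vee B))-u(r(\pi))=\big[\chi(v-(\pi\vee B))-\chi(v-\pi)\big]r(\pi)-\chi(v-B)\big[r(\pi)-r(B)\big]\mathbf 1_{\pi<B}.$$
The first term is nonnegative because $\chi$ is nonincreasing.

For $z\in(0,1)$, the set $\{w\in[0,1):\chi(w)>z\}$ has the form $[0,s_z)$. On $\{\pi<B\}$ we have $v-B<1$, and therefore $\chi(v-B)=\int_0^1\mathbf 1_{v-B<s_z}\,dz$. By Fubini's theorem and (1), the subtracted term has mean at most $\eta(\pi)$. □

### A.2 Proof of Lemma 2

**Part 1.** We have $\int_0^1\min\{q_X,s\}\le\Lambda_X(\beta)+(1-\beta)s$, with equality when $s$ is a $\beta$-quantile. Hence
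$$\mathbb E\min\{X,s\}=\min_{\beta\in[0,1]}\{\Lambda_X(\beta)+(1-\beta)s\},\qquad\Lambda_X(\beta)=\max_{s\in[0,1]}\{\mathbb E\min\{X,s\}-(1-\beta)s\}.$$
So $\Lambda_Z\ge\Lambda_X-e$ is equivalent to the utility inequality for the functions $\min\{\cdot,s\}$. Every $u\in\mathcal U$ is a mixture of these: $u=\int_0^1\min\{\cdot,s_z\}\,dz$, where $s_z$ is the length of $\{u'>z\}$.

**Part 2.** Since $\Lambda_Z\ge0$ and $\Lambda_X(\beta)\le(\beta-\kappa)_+$, for $e>0$ we have
$$\Lambda_X(\beta)-\Lambda_Z(\beta)\le\min\{e,(\beta-\kappa)_+\}\le\frac e{\kappa+e}\min\{\beta,\kappa+e\}.$$
For $L\in\mathcal L$, let $\beta_z$ be the length of the initial interval $\{L>z\}$. Then
$$\int_0^1L(q_X-q_Z)=\int_0^\infty(\Lambda_X-\Lambda_Z)(\beta_z)\,dz\le\frac e{\kappa+e}\int_0^{\min\{\kappa+e,1\}}L\le\omega_\kappa(e).$$
For $e=0$, the integrand $\Lambda_X-\Lambda_Z$ is nonpositive. Taking infima over $L$ proves the claim.

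**Part 3.** Part 1 gives $|\Lambda_{\hat X}-\Lambda_X|\le\varepsilon$. The trimmed variable has integrated quantile $(\Lambda_{\hat X}-\varepsilon)_+$, which lies between $\Lambda_X-2\varepsilon$ and $\Lambda_X$. □

## B Proofs in Section 3

### B.1 Proof of Lemma 3

We use two published results.

- *Haussler's bound* [21]. A binary class of VC dimension at most $d$ has $L_2(\nu)$ covering number at most $e(d+1)(2e/\epsilon^2)^d$, for every probability measure $\nu$ and $0<\epsilon\le1$.
- *Dudley's tail bound* [22, Theorem 8.1.6]. Suppose $\|W_\theta-W_{\theta'}\|_{\psi_2}\le M\,D(\theta,\theta')$ for a pseudometric $D$ with covering numbers $N(\epsilon)$. Then, with probability at least $1-2e^{-w^2}$,
$$\sup_{\theta,\theta'}|W_\theta-W_{\theta'}|\le CM\Big(\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon+w\operatorname{diam}(D)\Big).$$

**Symmetrization.** For $z=(x,m,\zeta)$ and $\theta=(\pi,s)$, put
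$$g_t(\theta,z):=\min\{r(\pi(x)\vee\pi_t(x,\zeta)),s\}.$$
Draw independent copies $z_t^+,z_t^-$ of $z$ and independent uniform signs $\epsilon_t$. Set $z_t:=z_t^{\epsilon_t}$ and $z_t':=z_t^{-\epsilon_t}$. These are two independent i.i.d. sequences. Run the baseline on $(z_t)$, and define
$$W_\theta:=\frac1T\sum_t\big[g_t(\theta,z_t)-g_t(\theta,z'_t)\big]=\frac1T\sum_t\epsilon_t\big[g_t(\theta,z_t^+)-g_t(\theta,z_t^-)\big].$$
Let $S$ be the supremum in the lemma, and let $S':=\sup_\theta|W_\theta|$. Since $(z'_t)$ is independent of the run, $S\le\mathbb E[S'\mid z_1,\dots,z_T]$.

**Chaining.** Condition on all the points $z_t^\pm$, and let $\nu$ be their empirical law. Then $g_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Whatever the baseline bids,
$$|g_t(\theta,z)-g_t(\theta',z)|\le|s-s'|+|\pi(x)-\pi'(x)|+|\mathbf 1_{\pi(x)\ge m}-\mathbf 1_{\pi'(x)\ge m}|.\tag{6}$$
Let $D(\theta,\theta')$ be the sum of the $L_2(\nu)$ norms of these three terms. It does not depend on the signs, so Azuma's inequality gives $\|W_\theta-W_{\theta'}\|_{\psi_2}\le CD(\theta,\theta')/\sqrt T$.

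Haussler's bound under $\nu$ covers the third term. Applied with $m$ replaced by an independent uniform variable, it also covers the second, because
$$|\pi-\pi'|^2\le\int_0^1|\mathbf 1_{\pi\ge w}-\mathbf 1_{\pi'\ge w}|^2\,dw.$$
Thus $\log N(\epsilon)\le CK\log(6/\epsilon)$ for $\epsilon\le3$, where $K:=d+1$. The diameter is at most $3$, and $W_\theta=0$ when $s=0$. Dudley's bound gives
$$\mathbb P\big(S'>C(\sqrt K+w)/\sqrt T\big)\le2e^{-w^2}.$$

The function $F(y):=\exp\big(\tfrac12(\sqrt T\,y/C-\sqrt K)_+^2\big)$ is convex and nondecreasing. Integrating the tail bound gives $\mathbb EF(S')\le3$, so $\mathbb EF(S)\le3$ by Jensen's inequality. Markov's inequality completes the proof. □

### B.2 Proof of Theorem 1

Work on the event of Lemma 3, which does not depend on $\mathcal L$. By Lemmas 1 and 2, every $\pi\in\Pi$ satisfies
$$r(\pi\vee B)\ \succeq_0\ \operatorname{trim}_{\varepsilon_T}\hat X_\pi\ \succeq_{2\varepsilon_T}\ r(\pi\vee B)\ \succeq_{\eta(\pi)}\ r(\pi).$$
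Apply the first relation to $\hat\pi_T$ and the other two to the comparator. Part 2 of Lemma 2 yields
$$V(\hat\pi_T\vee B)\ge\hat V_T(\hat\pi_T)\ge\hat V_T(\pi)-\frac1T\ge V(\pi)-\omega_{\kappa(\pi)}\big(\eta(\pi)+2\varepsilon_T\big)-\frac1T.\qquad\square$$

### B.3 Proof of Theorem 2

**Upper bound.** Let $J^y$ be the law of $(x,\pi_0(x)\vee m)$. The log is an uncensored sample from $J^y$, and $J^y$ inherits the condition involving $\kappa$.

The class $\Pi'=\{\pi\vee\pi_0:\pi\in\Pi\}$ has pseudo-dimension at most $d$. Indeed, each point $(x,s)$ of a shattered set has $\pi_0(x)<s$, and there $\pi\vee\pi_0$ and $\pi$ give the same label.

Run a nearly minimax uncensored learner for $\Pi'$ on the log. Its output has at least as much value under $J$ as under $J^y$, because $y\ge m$. Each $\pi\vee\pi_0$ has the same value under both laws. By Lemmas 1 and 2, this value is at least $V(\pi)-\omega_\kappa(\eta)$.

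**Lower bound.** The baseline $\pi_0=0$ reveals $m$ and has $\eta_\Pi=0$. Hence $\mathcal R^{\rm log}(\eta)\ge\mathcal R^{\rm full}$.

For the other term, assume $\Delta:=h(\kappa+\eta)-h(\kappa)>0$. Take $v=1$ and three features with probabilities $\kappa$, $\eta':=\min\{\eta,1-\kappa\}$ and $1-\kappa-\eta'$. Let $F(z)$ be the robust value of the reward equal to $0$, $z$ and $1$ on these features. Then $F$ is continuous and nondecreasing, and $F(1)-F(0)=\Delta$. Choose $a\in(0,1)$ with $F(1-a)=F(0)+\Delta/2$.

Set $m=1$ at the first feature and $m=0$ at the third. At the second, let $m=0$ under one law and $m=a$ under another. The baseline $\pi_0$ bids $a$ there and zero elsewhere, and $\Pi=\{0,\pi_0\}$. Under both laws $\eta^*\le\eta$, and the logs have the same distribution.

A bid of at least $a$ at the second feature loses at least $\Delta/2$ under the first law. A lower bid loses at least $\Delta/2$ under the second. The average gap is therefore at least $\Delta/4$.

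Finally, let $\eta\le1-\kappa$. For $L\in\mathcal L$, the function $H(p)=\int_0^pL$ is concave with $H(1)=1$, so
$$1-H(\kappa+\eta)\le\Big(1-\frac{\eta}{1-\kappa}\Big)(1-H(\kappa)).$$
Taking infima over $L$ gives $\Delta\ge\eta(1-h(\kappa))$. Together with $\omega_\kappa(\eta)\le\eta/\kappa$, this proves the last assertion. □

## C Proofs in Section 4

Note that $u_\alpha\in\mathcal U$, and that $\Phi_\alpha$ is convex and increasing on $(-\infty,\alpha)$. If $\mathbb P(X=0)\ge\kappa>0$, then
$$\Phi'_\alpha\big(\mathbb Eu_\alpha(X)\big)=1/\mathbb Ee^{-X/\alpha}\in[1,1/\kappa].\tag{7}$$

### C.1 Proof of Lemma 4

For $X=r(\pi)$, the objective in (5) tends to $0$ as $\alpha\downarrow0$ and to $-\infty$ as $\alpha\to\infty$. Its supremum is positive and is therefore attained. The first-order condition is
$$\rho=\int_0^{1/\alpha}\lambda\operatorname{Var}_\lambda(X)\,d\lambda,\tag{8}$$
where $\operatorname{Var}_\lambda$ is the variance under the law tilted by $e^{-\lambda X}$. This variance is at most $1/4$, so $\alpha\le(8\rho)^{-1/2}$ and $1+2\alpha\le A$.

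Let $\chi(w)=u_\alpha(w)/w$. Using $e^z-1\ge z+z^2/2$, for $w\in(0,1]$ we obtain
$$-(\log\chi)'(w)=\frac1w-\frac1{\alpha(e^{w/\alpha}-1)}\ge\frac1{w+2\alpha}\ge\frac1A.$$
It follows that
$$\big[\chi(v-(\pi\vee B))-\chi(v-\pi)\big]r(\pi)\ge u_\alpha(r(\pi))\,(B-\pi)_+/A.$$

For each value of $(I,\zeta)$, the rule $\pi\vee B$ is a policy, so its dual objective at $\alpha$ is at most $V^*$. Since $\Phi_\alpha'\ge1$ on $[0,\alpha)$, the left side of (2) is at most $\xi(\pi)$. Substituting both estimates into (2) proves the lemma. □

### C.2 Proof of Theorem 3(a)

Put $\underline r(a):=(v-a)\mathbf 1_{a\ge B\vee m}$, so that $\underline r(a)\le r(a)$.

**Concentration.** On $n$ features, $k_\pi$ is determined by $nT$ threshold comparisons. Strict and weak comparisons give the same pseudo-dimension, so Sauer's lemma allows at most $(nT+1)^d$ restrictions. Thus $\Pi^\uparrow$ has at most $T(2T^2+1)^d$ restrictions to $2T$ features.

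Repeat Appendix B.1 with $\theta=(a,s)$ and
$$g_t(\theta,z):=\min\big\{(v(x)-a(x))\mathbf 1_{a(x)\ge\pi_t(x,\zeta)\vee m},\ s\big\}.$$
The right side of (6) becomes $|s-s'|+\mathbf 1_{a(x)\ne a'(x)}$, and the entropy bound holds with $K=(d+1)\log T$. By part 3 of Lemma 2, with probability at least $1-\delta$, every $a\in\Pi^\uparrow$ satisfies
$$\underline r(a)\succeq_0Z_a\succeq_{2\varepsilon'_T}\underline r(a),\qquad\text{where }Z_a:=\operatorname{trim}_{\varepsilon'_T}\check X_a.$$
In particular, $V(\check\pi_T)\ge V(Z_a)-1/T$ for all $a\in\Pi^\uparrow$ and all $\rho$.

**Choice of markup.** Let $D:=\sqrt{A(\eta(\pi)+\xi(\pi))}$. The claim is trivial unless $D\le1$ and $V(\pi)>0$. Take $\alpha$ from Lemma 4, and set
$$j:=\max\{1,\lceil TD\rceil\},\qquad a:=\min\{v,\pi^++j/T\}.$$
If $m\le\pi$ and $B\le\pi+j/T$, then $a\ge B\vee m$. Also $a\le\pi+(j+1)/T$. Therefore
$$u_\alpha(\underline r(a))\ge u_\alpha(r(\pi))\Big(1-\frac Tj(B-\pi)_+\Big)-\frac{j+1}T.$$
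By Lemma 4,
$$\mathbb Eu_\alpha(Z_a)\ge\mathbb Eu_\alpha(r(\pi))-\Big(2D+\frac2T+2\varepsilon_T'\Big).$$
Convexity of $\Phi_\alpha$, together with (5) and (7), gives $V(Z_a)\ge V(\pi)-(2D+2/T+2\varepsilon'_T)/\kappa(\pi)$. This proves (a). □

### C.3 Proof of Theorem 3(b)

**Construction.** Fix $p\in(1-e^{-\bar\rho},1-\kappa)$ and put $\mu:=1-\kappa-p$. The parameters $s\in(0,1/2]$ and $\theta\in[0,1/6]$ are chosen below. There are three kinds of features:

- one with probability $\kappa$, where $v=m=1$;
- an *anchor* with probability $p$, where $v=1$ and $m=0$;
- $2T$ *small* features, each with probability $\mu/(2T)$ and value $s$.

Draw $j\in\{0,1\}$ and $\beta_i\in\{s/2,3s/4\}$, $i\le2T$, independently and uniformly. At small feature $i$, the competing-bid CDF $G_i$ is supported on $\{js/4,\beta_i,1\}$ and satisfies
$$(s-js/4)\,G_i(js/4)=(1+\theta)s/4,\qquad(s-\beta_i)\,G_i(\beta_i)=s/4.$$
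This is a valid CDF, since $G_i(js/4)\le7/18$ and $G_i(\beta_i)\in\{1/2,1\}$.

The baseline bids $\beta_i$ at small feature $i$. The class is $\{\pi^0,\pi^1\}$, where $\pi^j$ bids $js/4$ at every small feature. All three policies bid zero elsewhere. Then $\eta^*=\mu\theta s/4$. The log carries no information about $j$, or about $\beta_i$ at an unobserved feature.

**Size of the multiplier.** It suffices to consider policies that bid zero at the anchor, since this change increases rewards pointwise. Each has value at least $g_0>0$, the robust value of a Bernoulli($p$) reward at radius $\bar\rho$.

The maximizer $\alpha$ in (5) for such a policy satisfies $g_0\le\alpha\log(1/\kappa)$. Thus $1/\alpha\le\bar\lambda:=\log(1/\kappa)/g_0$. For $\lambda\le\bar\lambda$, the tilted reward has mass at least $\kappa$ at zero and at least $pe^{-\bar\lambda}$ at one. Its variance is then at least $\kappa pe^{-\bar\lambda}$. By (8) and $\rho\le\bar\rho$, we get $\alpha\ge c_1A$ for some $c_1=c_1(\kappa,\bar\rho)>0$.

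Put $z:=s/(c_1A)$, and require $z\le\kappa/64$. For all these multipliers,
$$(1-z/2)\,w\le u_\alpha(w)\le w,\qquad0\le w\le s.$$

**Loss of a policy.** Measure conditional means at a small feature in units of $s/4$. The bid $js/4$ has utility at least $(1+\theta)(1-z/2)$. No bid below $\beta_i$ does better, and every other bid has utility at most $1$.

Call a bid *poor* if its nominal reward is at most $7/8$. Let $F$ be the fraction of small features at which a policy $\pi$ is poor. Evaluating (5) at the multiplier of $\pi$ and using (7),
$$V(\pi^j)-V(\pi)\ge\frac{\mu s}4\Big(\frac F8-\frac z{2\kappa}\Big).\tag{9}$$

Every bid is poor for at least one of the four values of $(j,\beta_i)$:

- a bid below $s/4$ earns nothing when $j=1$;
- a bid in $[s/4,3s/4)$ earns at most $\frac34(1+\theta)\le\frac78$ when $j=0$ and $\beta_i=3s/4$;
- a bid of at least $3s/4$ earns at most $\frac12$ when $\beta_i=s/2$.

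Each small feature is unobserved with probability at least $1/2$. Hence the output of any learner has $\mathbb EF\ge1/8$. By (9), its average gap is at least $\mu s/512$.

**Parameters.** If $\eta\ge\xi$, take $\theta=z$. Since $(1+z)(1-z/2)\ge1$, the policy $\pi^j$ maximizes utility for every relevant multiplier. Thus $\xi(\pi^j)=0$ and $\eta^*=\mu s^2/(4c_1A)$.

If $\eta<\xi$, take $\theta=0$. Then $\eta^*=0$, and (9) gives $\xi(\pi^j)\le\mu s^2/(8\kappa c_1A)$.

In both cases, all requirements hold for $s=c_2\min\{1,\sqrt{A(\eta+\xi)}\}$ with $c_2=c_2(\kappa,\bar\rho)$ small enough. For $\rho=0$, the same argument applies to the mean reward with $s=1/2$ and $\theta=z=0$. □

## D Proofs in Section 5

### D.1 Proof of Theorem 4

We may assume $T\ge d+1$.

**Reduction to deviations.** Let $K$ be the grid index of the replayed bid, and define
$$\Gamma(\psi):=\bar{\mathbb E}\big[r(a_{\psi(x,K)})-r(a_K)\big].$$
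We have $r(\pi)\le r(\pi^+)+1/T$. Moreover, $r(\pi^+)=r(B)$ whenever the events $\{\pi<B\}$ and $\{k_\pi<K\}$ differ. Both quantities in the first claim are therefore at most $\sup_{\psi\in\Psi}\Gamma(\psi)+1/T$.

**Reduction to $\Psi_0$.** On $n$ features, $\Psi$ has at most $N_n:=(nT+1)^d(n(T+1)+2)$ restrictions. In particular, $\log|\Psi_0|\le C(d+1)\log T$.

The sets on which two deviations disagree have growth function at most $N_n^2$. We use the $\epsilon$-net bound [23]: for $n_0\epsilon\ge8$, the probability that some such set of mass above $\epsilon$ misses the first $n_0$ features is at most $2N_{2n_0}^2\,2^{-n_0\epsilon/2}$. The largest missed mass thus has expectation at most $C\gamma\log T$. This mass bounds the change in $\Gamma$ when a deviation is replaced by its representative in $\Psi_0$. The initial rounds contribute at most $n_0/T\le2\gamma$.

**Exponential weights.** Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put $\lambda_t:=\mathbb E_t\ell_t(k_t)$ and $\lambda_t(\psi):=\mathbb E_t\ell_t(\psi(x_t,k_t))$. Then $T\,\Gamma(\psi)=\sum_{t=1}^T(\lambda_t-\lambda_t(\psi))$. From now on, sums run over $t>n_0$.

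Stationarity of $p_t$ and Jensen's inequality give
$$\sum_\psi w_t(\psi)\hat\ell_t(\psi)=\sum_kp_t(k)\hat\ell_t(k),\qquad\sum_\psi w_t(\psi)\hat\ell_t(\psi)^2\le\sum_kp_t(k)\hat\ell_t(k)^2.$$
The exponential-weights inequality for nonnegative losses then reads
$$\sum_{t,k}p_t(k)\hat\ell_t(k)\le\min_{\psi\in\Psi_0}\sum_t\hat\ell_t(\psi)+\frac{\log|\Psi_0|}\gamma+\frac\gamma2\sum_{t,k}p_t(k)\hat\ell_t(k)^2.\tag{10}$$
Comparison with an integral shows that $\sum_kp_t(k)/(P_t(k)+\gamma)\le H:=\log(1+1/\gamma)$. Hence
$$\mathbb E_t\sum_kp_t(k)\hat\ell_t(k)\ge\lambda_t-\gamma H,\qquad\mathbb E_t\sum_kp_t(k)\hat\ell_t(k)^2\le H.\tag{11}$$

The inequality $w/(1+w)\le\log(1+w)$ gives
$$e^{\gamma\hat\ell_t(k)}\le1+\gamma\,\ell_t(k)\mathbf 1_{k\ge k_t}/P_t(k),$$
with $0/0:=0$. By Jensen's inequality, $\mathbb E_te^{\gamma\hat\ell_t(\psi)}\le1+\gamma\lambda_t(\psi)\le e^{\gamma\lambda_t(\psi)}$. So $\exp\big(\gamma\sum_t(\hat\ell_t(\psi)-\lambda_t(\psi))\big)$ has mean at most one given the initial rounds, and
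$$\mathbb E\max_{\psi\in\Psi_0}\sum_t\big(\hat\ell_t(\psi)-\lambda_t(\psi)\big)\le\frac{\mathbb E\log|\Psi_0|}\gamma.\tag{12}$$

Combining (10)–(12),
$$\mathbb E\max_{\psi\in\Psi_0}\sum_t\big(\lambda_t-\lambda_t(\psi)\big)\le\frac{2\,\mathbb E\log|\Psi_0|}\gamma+\frac32\gamma TH\le C\gamma T\log T.$$
This proves the first claim. The second follows from (4), since the gap is at most one on the failure event. □

### D.2 Proof of Theorem 5

By (5), $V$ is convex in the law of the reward. A randomized rule is therefore no better than drawing one bid from it and keeping that bid. We may assume that the learner outputs a single bid.

**A robust tie.** Let $g(p)$ be the robust value of a Bernoulli($p$) reward. It is convex, vanishes for $p\le p_0:=1-e^{-\rho}$, and is positive for $p>p_0$. Choose $p_1\in(p_0,1-\kappa)$, and then $p\in(p_0,p_1)$ with
$$(1-b)g(p)=(1-m_1)g(p_1)=:w>0.$$
Convexity gives $g(p)/g(p_1)\le(p-p_0)/(p_1-p_0)<p/p_1$. Thus $(1-b)p>(1-m_1)p_1$.

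Fix $\tau_0>0$ so small that $p<p_1-2\tau_0$, $p_1+2\tau_0\le1-\kappa$, and
$$(1-m_1)(p_1+2\tau_0)<(1-b)p,\qquad(1-m_2)\,g(p_1+2\tau_0)\le(1-m_1)\,g(p_1-\tau_0).$$
For $\tau\in(0,\tau_0]$, define two laws on $\{b,m_1,m_2,1\}$ by their CDFs:
$$G_\pm(b)=p,\qquad G_\pm(m_1)=p_1\pm\tau,\qquad G_\pm(m_2)=p_1+2\tau_0.$$

Since $g$ is convex with $g(0)=0$, we have $g(p_1+\tau)\ge(1+\tau)g(p_1)$ and $g(p_1-\tau)\le(1-\tau)g(p_1)$. Hence every bid below $m_1$ has gap at least $w\tau$ under $G_+$. Every other bid has gap at least $w\tau$ under $G_-$.

**Information costs regret.** Under both laws, $b$ is nominally optimal. Every bid outside $[b,b')$ has nominal regret at least some $\Delta>0$ that does not depend on $\tau$. The expected number of such bids is therefore at most $R/\Delta$.

Bids in $[b,b')$ produce the same signal law under $G_+$ and $G_-$. Any other bid contributes KL divergence at most $\chi^2(G_+\|G_-)\le8\tau^2/\tau_0$. By the chain rule, the divergence between the two laws of the observations is at most $8R\tau^2/(\Delta\tau_0)$.

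Take $\tau=c'/\sqrt{R+1}$, with $c'\le\tau_0$ small enough that this bound is at most $1/2$. By Pinsker's inequality, under one of the two laws the learner bids on the wrong side of $m_1$ with probability at least $1/4$. Its expected gap is then at least $w\tau/4$. □
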